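\documentclass[onecolumn,10pt,aps,prl,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Thermal Noise and Threshold Energies from Gradient Flow\\ in Two Limits of Mixed Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the zero-temperature mean-field equations of mixed spherical spin glasses, quenched from a random configuration, without an aging ansatz. For the covariance $f_0(q)+T^2q^s$ with $s\to\infty$, we prove that the high-order interaction becomes a heat bath. With the energy as a clock, the response-weighted correlations converge to those of Langevin dynamics for $f_0$ at temperature $T$. This holds at every energy on the initial, strictly decreasing part of the Langevin trajectory that the flow attains by time $s^{8/5}$. We prove that an explicit initial range of these energies is attained in time $O(s^{3/2})$. For the covariance $q^p+\varepsilon f_1(q)$ with $p\ge3$ and $\varepsilon\to0$, we prove that the energy equals the Cugliandolo--Kurchan threshold up to $o(\varepsilon)$ at times $\varepsilon^{-3/2}\ll t\ll\varepsilon^{-7/3}$. This precision separates the threshold from the algorithmic bound. At infinite time, both results give one-sided bounds only.
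\end{abstract}
\maketitle

\textit{Introduction.---}
The long-time theory of mean-field glasses rests on an ansatz. Cugliandolo and Kurchan divided the relaxation into separate time scales, each with its own effective temperature~\cite{CK}. They later argued, with Peliti, that a slow degree of freedom coupled to the glass experiences this parameter as a true temperature~\cite{CKP}. Lang, Citro, Leuzzi, and Ricci-Tersenghi have now carried out the construction for mixed spherical $(p+s)$ models at zero temperature~\cite{LCLR}. Assuming ultrametricity, local equilibration, and selection by maximal energy, they obtain a phase diagram and a final energy for every mixture.

Whether the dynamics follows these solutions is a separate question. Numerical integration supports the threshold energy in some mixtures~\cite{LSD}, while memory of the initial state has been reported for other mixtures and protocols~\cite{FFR,FZ}. On the rigorous side, differential inequalities give nonsharp energy bounds~\cite{BGJ}. Sellke determined the energy of low-temperature Langevin dynamics in pure models~\cite{Sellke}, and Huang and Sellke showed that Langevin dynamics avoids strictly stable minima~\cite{HSwells}. In a mixed model, marginality does not fix the energy. The argument of Ref.~\cite{Sellke} then leaves an interval between a Kac--Rice threshold and the algorithmic bound~\cite{Subag,AMS,HS}.

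Here we derive the effective temperature from the full dynamical equations in two limits. When one interaction order is very large, at fixed mixing weights, gradient flow generates thermal noise for the remaining interactions. Near a pure model, we determine the plateau energy to first order. Both limits agree with the one-step solution of Ref.~\cite{LCLR}. Our sharp statements concern diverging time windows, and they fall short of identifying the infinite-time limit.

\textit{Model and dynamical equations.---}
A \emph{mixture} is a nonzero polynomial $f(q)=\sum_{r\ge2}c_rq^r$ with $c_r\ge0$. It specifies a Gaussian Hamiltonian on the sphere with covariance $Nf(\sigma\cdot\sigma'/N)$. The mean-field equations for a quench from a uniform configuration to temperature $T$ are~\cite{CHS,CK,BDG,DGM}
\begin{equation}\label{eq:CK}
\begin{split}
\partial_tC(t,t')&=-\mu(t)C(t,t')+\int_0^t\Sigma(t,u)C(u,t')\,\dd u+\int_0^{t'}f'(C(t,u))R(t',u)\,\dd u,\\
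\partial_tR(t,t')&=-\mu(t)R(t,t')+\int_{t'}^t\Sigma(t,u)R(u,t')\,\dd u,\\
\mu(t)&=T+\int_0^t\big[f'(C(t,u))+f''(C(t,u))C(t,u)\big]R(t,u)\,\dd u .
\end{split}
\end{equation}
Here $t\ge t'$, $\Sigma=f''(C)R$, $C$ is symmetric, and $C(t,t)=R(t,t)=1$. All our results concern the unique continuous solution of these equations, so the limit $N\to\infty$ is taken first.

Gradient flow is the case $T=0$. Its energy
\[
E(t)=-\int_0^tf'(C(t,u))R(t,u)\,\dd u
\]
decreases to a limit $E_\infty$. Let $\nu_t$ be the image of the measure $R(t,u)\dd u$ under $u\mapsto C(t,u)$. It encodes the fluctuation--dissipation plot. With $\gamma=\sqrt{f''(1)}$, the marginal one-step solution is
\begin{equation}\label{eq:mg}
\nu_{\rm mg}=\frac{\delta_1}{\gamma}+X_{\rm mg}\,\dd c\quad\text{on }[0,1],\qquad
X_{\rm mg}=\frac{\gamma}{f'(1)}-\frac1\gamma,\qquad
E_{\rm mg}=-\frac{f'(1)}{\gamma}-f(1)X_{\rm mg}.
\end{equation}
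The algorithmic bound is $E_{\rm alg}=-\int_0^1\sqrt{f''(q)}\,\dd q$.

\textit{Widely separated interaction orders.---}
Fix a mixture $f_0$ and a number $T>0$. We compare two dynamics. The first is \emph{gradient flow} for $f=f_0+T^2q^s$, whose low-order energy is
\[
E_0(t)=-\int_0^tf_0'(C(t,u))R(t,u)\,\dd u .
\]
The second is the solution $(C_T,R_T,\mu_T)$ of Eqs.~\eqref{eq:CK} for $f_0$ alone \emph{at temperature $T$}, with energy $E_T$. Define
\[
\tau_*=\inf\{\tau:\dot E_T(\tau)=0\},\qquad
\tau_{1/2}=\inf\{\tau:-\dot E_T(\tau)=T[\mu_T(\tau)-T]\}.
\]
Then $0<\tau_{1/2}\le\tau_*\le\infty$. At time $\tau_{1/2}$, thermal agitation cancels half of the energy decrease due to the gradient.

\begin{theorem}\label{th:bath}
Fix $0<\tau<\tau_*$, and let $t_s\in(0,\infty]$ be the first time at which $E_0(t)=E_T(\tau)$.

(a) Along any sequence $s\to\infty$ for which $t_s\le s^{8/5}$, we have $E(t_s)\to E_T(\tau)-2T$. Moreover, for every continuous function $\phi$,
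\begin{equation}\label{eq:bath}
\int_0^{t_s}\phi\big(C(t_s,u),E_0(u)\big)R(t_s,u)\,\dd u\ \longrightarrow\
\int_0^{\tau}\phi\big(C_T(\tau,\sigma),E_T(\sigma)\big)R_T(\tau,\sigma)\,\dd\sigma .
\end{equation}

(b) If $\tau<\tau_{1/2}$, then $t_s=O(s^{3/2})$. In this case (a) holds with no further hypothesis, and
\[
\limsup_{s\to\infty}E_\infty\le E_T(\tau)-2T .
\]
\end{theorem}

Since $E_T$ is strictly monotone on $[0,\tau]$, the right side of Eq.~\eqref{eq:bath} determines both the correlation and the response, with time labeled by the energy. No smallness of $f_0$ is required.

For the $(p+s)$ model $f=\lambda q^p+(1-\lambda)q^s$, the bath has temperature $T=\sqrt{1-\lambda}$. This gives a direct interpretation of the large-$s$ formulas in Ref.~\cite{LCLR}. Equation~\eqref{eq:mg} yields $X_{\rm mg}\to1/T$ and $E_{\rm mg}\to-2T-\lambda/T$, where $-\lambda/T$ is the paramagnetic energy of the $p$-spin part. For $p=2$, their transition line $\lambda=s/[3(s-2)]$ tends to $1/3$. This is where $T$ equals the critical temperature $\sqrt{2\lambda}$ of the pairwise model.

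\textit{Nearly pure models.---}
After rescaling, the next result applies to $\lambda\to0$ in every $(p+s)$ model, and to $\lambda\to1$ whenever $p\ge3$.

\begin{theorem}\label{th:pure}
Let $f=q^p+\varepsilon f_1$, where $p\ge3$ and $f_1$ is a fixed mixture with no term of degree $p$. Suppose that $\varepsilon\to0$, $\varepsilon^{3/2}t\to\infty$, and $\varepsilon^{7/3}t\to0$. Then
\begin{equation}\label{eq:first}
E(t)=E_{\rm mg}+o(\varepsilon)
=-2\sqrt{\frac{p-1}{p}}-\varepsilon\,\frac{(p-2)f_1(1)+f_1'(1)/p}{\sqrt{p(p-1)}}+o(\varepsilon).
\end{equation}
Against continuous functions that vanish at $0$, the measure $\nu_t$ converges to
\[
\nu^{(p)}=\frac{\delta_1+(p-2)\,\dd c}{\sqrt{p(p-1)}} .
\]
In particular, $E_\infty\le E_{\rm mg}+o(\varepsilon)$.
\end{theorem}

For $f_1=q^r$, monotone convergence in the integral defining $E_{\rm alg}$ gives
\[
\frac{E_{\rm mg}-E_{\rm alg}}{\varepsilon}\longrightarrow
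\frac{(p-2)(r-p)^2}{p\,(2r-p)\sqrt{p(p-1)}}\qquad(2r>p).
\]
The limit is $+\infty$ for $2r\le p$, and it is linear in $f_1$. Thus Theorem~\ref{th:pure} always distinguishes the two energies.

\textit{Origin of the effective temperature.---}
Both proofs, given in the End Matter, use the same mechanism. We realize Eqs.~\eqref{eq:CK} at $T=0$ as a deterministic gradient flow on a Hilbert space indexed by trees. Positivity of its coordinates gives quantitative marginality, which forces the dominant interaction close to its own algorithmic bound. The response must then reproduce the moments of a path of the kind constructed by Subag~\cite{Subag}.

This still leaves many possible temperatures, because averaging over side branches can imitate that path. Such an imitation requires many independent directions. The dissipated energy bounds the length of the trajectory, and hence the number of directions it has visited. Within our time windows there are too few of them, and only the Cugliandolo--Kurchan temperature remains.

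\textit{Discussion.---}
Theorem~\ref{th:bath} realizes the thermometer picture of Ref.~\cite{CKP} within a single Hamiltonian, with an interacting, nonlinear system as the thermometer. Part (b) shows that an arbitrarily rough $s$-spin term does not pin the flow at its starting point, in line with the creep found by Horner for driven particles~\cite{Horner}.

Two steps remain unproved. We do not exclude that the flow stalls at a Langevin time between $\tau_{1/2}$ and $\tau_*$. Nor do we exclude further relaxation after our time windows. In particular, our results do not decide whether gradient flow attains $E_{\rm alg}$ in the continuous phase of Ref.~\cite{LCLR}.

\section*{End Matter}

Throughout, $K$ and $c$ are positive constants that may change from line to line. They do not depend on $t$, $s$, or $\varepsilon$. We write $\chi(t)=\int_0^tR(t,u)\dd u$ and $R(t,J)=\int_JR(t,u)\dd u$.

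\medskip
\textit{Gradient flow on trees.---}
The following construction is a continuous-time version of the tree expansions used for message-passing algorithms~\cite{JP}. Let $\mathcal K$ be the real Hilbert space whose orthonormal basis is the set of finite rooted ordered trees. Let $o$ be the one-vertex tree. Attaching $j$ trees to a new root defines an isometry $[\,\cdot\,]:\mathcal K^{\otimes j}\to\mathcal K$. The ranges for different $j\ge1$ are orthogonal to each other and to $o$. Set
\[
\eta(x)=\sum_r\sqrt{rc_r}\,[x^{\otimes(r-1)}],\qquad H(x)=\ip{x}{\eta(x)},\qquad
\mu(x)=\ip{x}{\nabla H},\qquad g(x)=\nabla H-\mu x .
\]
Then $\nabla H=\eta(x)+D\eta(x)^*x$, and
\begin{equation}\label{eq:kernel}
\ip{\eta(x)}{\eta(y)}=f'(\ip xy),\qquad D\eta(x)^*\eta(y)=f''(\ip xy)\,y .
\end{equation}
Let $\dot x_t=g(x_t)$ with $x_0=o$. The solution stays on the unit sphere. Its coordinates remain nonnegative, by Picard iteration of Duhamel's formula, because $\nabla H$ preserves the nonnegative cone. The same formula gives $\ip{x_t}{o}>0$.

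\begin{lemma}\label{lem:rep}
The solution of Eqs.~\eqref{eq:CK} at $T=0$ satisfies $C(t,u)=\ip{x_t}{x_u}$, $R\ge0$, $\mu(t)=\mu(x_t)$, and $E(t)=-H(x_t)$. Moreover,
\begin{equation}\label{eq:rep}
x_t=C(t,0)\,o+\int_0^tR(t,u)\,\eta(x_u)\,\dd u .
\end{equation}
\end{lemma}

\begin{proof}
Define $C$ and $\mu$ from the flow, and let $R$ solve the response equation. It equals $\exp(-\int\mu)$ times a convergent sum of nonnegative terms indexed by noncrossing pairings~\cite{GM}. In particular,
\begin{equation}\label{eq:NC}
1\le R(t,u)\,e^{\int_u^t\mu}\le e^{2\gamma(t-u)} .
\end{equation}
Put $z_t=R(t,0)o+\int_0^tR(t,u)\eta(x_u)\dd u$. The response equation and Eq.~\eqref{eq:kernel} give
\[
\dot z_t=\eta(x_t)-\mu z_t+\int_0^t\Sigma(t,u)z_u\dd u,\qquad D\eta(x_t)^*z_t=\int_0^t\Sigma(t,u)x_u\dd u .
\]
Hence $a=x-z$ solves $\dot a=-\mu a+D\eta(x)^*a+\int\Sigma a$ with $a_0=0$, so $a=0$. Taking scalar products now gives Eqs.~\eqref{eq:CK} and the formula for the energy. Uniqueness for Eqs.~\eqref{eq:CK} follows from Gronwall's inequality.
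\end{proof}

\textit{Quantitative marginality.---}
The second inequality below uses the idea of Ref.~\cite{HSwells} to perturb the initial condition.

\begin{lemma}\label{lem:marg}
Let $x\ge0$ be a unit vector and $\kappa=f'''(1)/f''(1)$. Then
\[
|g|\ge\frac{c\,\gamma}{\sqrt{1+\kappa}}\,(2-\mu/\gamma)_+^{5/4},\qquad\qquad \mu\le2\gamma+K|g|^{2/3}.
\]
Here $c$ is universal. The constant $K$ is uniform when the degree and coefficients of $f$ are bounded and $\gamma$ is bounded below.
\end{lemma}

\begin{proof}
Let $S=D\eta(x)/\gamma$. Then $S^*\eta(x)=\gamma x$ and $S^*S=1+\kappa\,x\otimes x$. The numbers $z_j=\ip{x}{S^jx}$ are nonnegative, $z_0=1$, and for $j\ge1$,
\[
\ip{g}{S^jx}=\gamma(z_{j-1}+z_{j+1})-\mu z_j,\qquad |S^jx|^2=1+\kappa\sum_{i<j}z_i^2 .
\]
Suppose $\mu<2\gamma$. Since $\mu\ge0$, we can write $\mu=2\gamma\cos\theta$ with $0<\theta\le\pi/2$. Let $L=\lceil2\pi/\theta\rceil$, and let $\bar z_j=B\cos(j\theta+\varphi)$, with $B>0$, agree with $z_j$ at $j=0,1$. Variation of constants gives
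\[
\max_{j\le L}|z_j-\bar z_j|\le\frac{L^{3/2}\sqrt{1+\kappa}\,|g|}{\gamma\sin\theta}\,\max_{j\le L}z_j .
\]
If the prefactor were at most $1/5$, the left side would be at most $B/4$. But $\bar z_j\le-B/\sqrt2$ for some $j\le L$, contradicting $z_j\ge0$. Since $\theta^2\ge2-\mu/\gamma$, the first inequality follows.

For the second, let $u$ multiply each tree by $(1-\rho^{\,\#\text{leaves}})^{1/2}$. As $\rho$ ranges over $[0,1)$, the number $B=|ux|^2$ takes every value in $(0,1]$. Put $v=u^2x$ and $\eta=\eta(x)$. Then $|v|\le\sqrt B$ and
\[
|u\eta|^2=f'(1)-f'(1-B)\le\gamma^2B .
\]
Write $D\eta(x)v=u^2\eta+\omega$. Consider a tree, and let $u_i$ be the multipliers of the subtrees attached to its root. Its own multiplier satisfies $u^2=1-\prod_i(1-u_i^2)\ge u_i^2$. At this coordinate, therefore, $0\le\omega\le\eta\sum_{i<j}u_i^2u_j^2$. Summing over trees gives $\ip{\eta}{\omega}\le KB^2$ and $|u^{-1}\omega|\le KB$. With $a=|u(x-\eta/\gamma)|$, we obtain
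\[
\mu B+\ip gv=2\ip{ux}{u\eta}+\ip x\omega\le2\gamma B-\gamma a^2+KB^2+KaB\le2\gamma B+KB^2 .
\]
Thus $\mu\le2\gamma+KB+|g|/\sqrt B$, and we optimize over $B$.
\end{proof}

\textit{Almost optimal configurations.---}
We isolate a dominant term $f_*(q)=q^d$ with $d\ge3$, where later $d=p$ or $d=s$. Put $k=d-1$ and
\[
\eta_*(x)=\sqrt d\,[x^{\otimes k}],\quad h(x)=\ip{x}{\eta_*(x)},\quad w=\sqrt{f_*''},\quad
h_*=\int_0^1w=2\sqrt{k/d},\quad \delta(x)=h_*-h(x).
\]
Let $P_n$ project onto trees of depth at most $n$. For a unit vector $x$ with $\ip xo\ne0$, define the truncations $x^{(n)}=P_nx$ and $q_n=|x^{(n)}|^2$, with $x^{(-1)}=0$ and $x^{(\infty)}=x$. Note that $P_{n+1}\eta_*(x)=\eta_*(x^{(n)})$.

Let $W$ multiply trees of depth $n+1$ by $w(q_n)$. On $o^\perp$ we have
\[
W^{-1}=\sum_{0\le n\le\infty}\pi_nP_{n+1},\qquad \pi_n=\frac1{w(q_n)}-\frac1{w(q_{n+1})}\ge0,\qquad \pi_\infty=\frac1{w(1)} .
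\]
Define
\[
x^\circ=W^{-1}\eta_*(x)=\sum_n\pi_n\,\eta_*(x^{(n)}).
\]
For nondecreasing $\phi\ge0$,
\begin{equation}\label{eq:major}
\sum_n\pi_n\phi(q_n)\le\frac{\phi(1)}{w(1)}+\int_0^1\phi\,\dd(-1/w).
\end{equation}
The next lemma is a version of the algorithmic bound of Refs.~\cite{AMS,HS} with a remainder term.

\begin{lemma}\label{lem:sos}
We have
\[
|W^{1/2}(x-x^\circ)|^2+\sum_{n\ge-1}\int_{q_n}^{q_{n+1}}[w(q)-w(q_n)]\,\dd q\le2\delta(x).
\]
Consequently $h(y)\le h_*|y|^d$ for every $y\in\mathcal K$.
\end{lemma}

\begin{proof}
The sum equals $h_*-\ip{x}{Wx}$. Moreover, $\ip{x}{Wx^\circ}=h(x)$ and
\[
\ip{x^\circ}{Wx^\circ}=\sum_{n\ge0}\frac1{w(q_n)}\int_{q_{n-1}}^{q_n}w^2\le h_* .
\]
Expanding the square proves the inequality. The last claim follows by homogeneity and continuity.
\end{proof}

We abbreviate $\delta_t=\delta(x_t)$.

\medskip
\textit{Response of nearly pure models.---}
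Let $f=q^p+\varepsilon f_1$ and $d=p$. Suppose $\chi\le\bar\chi$ on $[0,t]$, with $\bar\chi\ge1$, and put $\alpha=\varepsilon\bar\chi$. On $[0,t]$, both $H-h$ and $\mu-ph$ lie in $[0,K\alpha]$. Since $2\gamma\ge ph_*$, Lemma~\ref{lem:marg} gives
\[
\dot H=|g|^2\ge c\,(h_*-H-K\alpha)_+^{5/2}.
\]
Integrating, and using $H\le h_*+K\alpha$, we find
\begin{equation}\label{eq:decay}
\delta_u+\int_u^t|g|^2\le K\big[(1+u)^{-2/3}+\alpha\big],\qquad u\le t .
\end{equation}
By Cauchy--Schwarz on dyadic intervals, the length of the trajectory up to time $t$ is $\Lambda\le K(1+t^{1/6}+\sqrt{\alpha t})$.

\begin{lemma}\label{lem:nu}
If $t\to\infty$ and $\alpha^{7/3}t\to0$, then $c^{k-2}\nu_t(\dd c)\to c^{k-2}\nu^{(p)}(\dd c)$ weakly on $[0,1]$.
\end{lemma}

\begin{proof}
Write $x=x_t$ and $\delta=\delta_t$. The hypotheses and Eq.~\eqref{eq:decay} imply $(1+\Lambda)\delta^{2/3}\to0$.

\emph{Step 1: a trace bound.} Fix $\beta>0$. The trajectory lies within distance $\beta$ of a subspace $V$ of dimension $M\le1+\Lambda/\beta$. View the projection $P_V$ as a two-tensor and put $\xi=[x^{\otimes(k-2)}\otimes P_V]$, so that $|\xi|^2=M$. By Eq.~\eqref{eq:rep},
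\[
\ip x\xi\ge\sqrt p\,(1-\beta^2)\int c^{k-2}\dd\nu_t .
\]
Define $\bar q$ by $w(\bar q)=\delta^{1/3}$, and let $n$ be the first index with $q_n\ge\bar q$. If $q_n\ge2\bar q$, Lemma~\ref{lem:sos} gives $q_n\le K\delta^{2/(k+1)}$. Since $k+1\le3(k-1)$, we have $q_n\le K\bar q$ in either case. Therefore
\[
\ip{x}{P_n\xi}\le q_n^{1/2}q_{n-1}^{(k-2)/2}\sqrt M\le K\sqrt M\,\delta^{1/3}.
\]
On the range of $1-P_n$ we have $W\ge\delta^{1/3}$, so Lemma~\ref{lem:sos} also gives
\[
\ip{x-x^\circ}{(1-P_n)\xi}\le K\sqrt M\,\delta^{1/3}.
\]
Finally, $0\le\ip{\eta_*(x^{(i)})}{\xi}\le\sqrt p\,q_i^{k-1}$ for all $i$. Hence Eq.~\eqref{eq:major} bounds $\ip{x^\circ}{(1-P_n)\xi}$ by $2\sqrt p/\sqrt{pk}$. Taking the limit and then $\beta\to0$ yields
\begin{equation}\label{eq:trace}
\limsup\int c^{k-2}\dd\nu_t\le\frac2{\sqrt{pk}}=\int c^{k-2}\dd\nu^{(p)} .
\end{equation}

\emph{Step 2: two almost optimal vectors.} Consider nonnegative unit vectors $x,y$ with $\delta(x),\delta(y)\to0$ and $\ip xy\to C>0$. Let $q_n'=|P_ny|^2$ and $a_n=\ip{P_nx}{P_ny}$. Parametrize the polygonal curves through $(q_n,q_n',a_n)$ by $q+q'$. They are monotone and uniformly Lipschitz, and their mesh tends to zero by Lemma~\ref{lem:sos}. Pass to a subsequential limit $(q,q',a)$.

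Where $q$ and $q'$ are bounded below, Lemma~\ref{lem:sos} lets us replace $x,y$ by $x^\circ,y^\circ$. This gives
\[
a_{n+1}-a_n=\frac{p\,(a_n^k-a_{n-1}^k)}{w(q_n)w(q_n')}
\]
up to errors whose absolute sum tends to zero. In the limit, $\dd a=(a^2/qq')^{(k-1)/2}\dd a$. Thus $a^2=qq'$ on the support of $\dd a$.

Let $(b,b',C)$ be the first point of the curve with $a=C$. Then $C^2=bb'$, so $b\ge C^2$. Equality in Cauchy--Schwarz shows that the two truncations at this point are asymptotically proportional. Hence $a=C\min(q/b,1)$ along the whole curve. For each integer $j\ge0$, it follows that
\begin{equation}\label{eq:Psi}
\Psi_j:=\sum_nq_n^j(a_n^k-a_{n-1}^k)\longrightarrow\frac{k}{k+j}\,C^kb^j .
\end{equation}

\emph{Step 3: identification.} Take $y=x_u$, and define $b_u\in[0,2]$ by $\Psi_1(u)=\frac k{k+1}C(t,u)^kb_u$. Let $N_j$ multiply trees of depth $n+1$ by $q_n^j$. Equation~\eqref{eq:rep} and Lemma~\ref{lem:sos} give
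\[
p\int_0^tR(t,u)\Psi_j(u)\,\dd u=\ip{x}{N_j\eta_*(x)}\longrightarrow\int_0^1q^jw(q)\,\dd q .
\]
We may insert Eq.~\eqref{eq:Psi} on the left, for the following reasons. Since $0\le\Psi_j\le C^k$, times with $C(t,u)\le\beta$ contribute $O(\beta^2)$ by Eq.~\eqref{eq:trace}. Any fixed interval $[0,u_0]$ eventually consists of such times, because its points $x_u$ stay in a fixed compact set while $q_n\to0$ for each $n$. On the remaining times, Eq.~\eqref{eq:decay} makes Step 2 apply uniformly as $u_0\to\infty$. We conclude that
\[
\int_0^tR(t,u)C(t,u)^kb_u^j\,\dd u\longrightarrow\int c^{k+2j}\dd\nu^{(p)} .
\]

Consider any limit of the joint distribution of $(C,b)$ under the measure $RC^k\dd u$. It satisfies $C\le\sqrt b$, and $\sqrt b$ has distribution $c^k\nu^{(p)}(\dd c)$. By Eq.~\eqref{eq:trace} and Fatou's lemma, $\int C^{-2}\le\int b^{-1}<\infty$. Hence $C=\sqrt b$ almost everywhere. Equation~\eqref{eq:trace} also shows that $c^{k-2}\nu_t$ leaves no mass at $0$.
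\end{proof}

\textit{Proof of Theorem~\ref{th:pure}.---}
We first show that $\sup_{[0,t]}\chi$ stays bounded when $\varepsilon^{7/3}t\to0$. Otherwise, along a subsequence, choose levels $\bar\chi\to\infty$ that are attained and that grow so slowly that $(\varepsilon\bar\chi)^{7/3}t\to0$. The first time at which $\chi=\bar\chi$ diverges, by Eq.~\eqref{eq:NC}. At that time, Eq.~\eqref{eq:decay} and Lemma~\ref{lem:nu} give
\[
\mu\to2\sqrt{pk},\qquad \int\Sigma\to(2-1/k)\sqrt{pk}.
\]
Consequently $\dot\chi=1-\mu\chi+\int\Sigma\chi\le1-c\bar\chi<0$. This is impossible at a first hitting time.

Thus $\alpha=O(\varepsilon)$, and Lemma~\ref{lem:nu} gives the stated convergence of $\nu_t$. Equations~\eqref{eq:CK} imply
\[
H(x_t)=\frac{\mu(t)}p+\varepsilon\int\Big[f_1'(c)-\frac{f_1'(c)+cf_1''(c)}p\Big]\dd\nu_t(c).
\]
For $f_1=q^r$, the integral tends to $(1-r/p)(r+p-2)/\sqrt{pk}$, while
\[
\frac{2\gamma}p=h_*+\frac{\varepsilon\,r(r-1)}{p\sqrt{pk}}+O(\varepsilon^2).
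\]
The two first-order coefficients add to $(p-2+r/p)/\sqrt{pk}$. Expanding Eq.~\eqref{eq:mg} gives the same coefficient for $-E_{\rm mg}$. By linearity, throughout the window,
\[
E(t)=E_{\rm mg}+\frac{2\gamma-\mu(t)}p+o(\varepsilon).
\]

By Eq.~\eqref{eq:decay}, some time in $[t/2,t]$ has $|g|^2\le K\varepsilon/t$. There Lemma~\ref{lem:marg} gives $2\gamma-\mu\le K(\varepsilon/t)^{2/5}=o(\varepsilon)$. Next choose $t'\ge t$ with $\varepsilon^{-2}\ll t'\ll\varepsilon^{-7/3}$. In the same way, some time in $[t',2t']$ has $\mu-2\gamma\le K(\varepsilon/t')^{1/3}=o(\varepsilon)$. Monotonicity of $E$ now proves Eq.~\eqref{eq:first}. \qed

\medskip
\textit{Large interaction order: preliminary bounds.---}
Rescaling time and energy reduces Theorem~\ref{th:bath} to $T=1$. Let $d=s>\deg f_0$. Split $\eta=\eta_0+\eta_*$, $H=H_0+h$, and $\Sigma=\Sigma_0+\Sigma_*$ according to $f=f_0+f_*$. Then
\begin{equation}\label{eq:H0}
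H_0(x_t)=-E_0(t)\ge0,\qquad \nabla H_0(x_t)=\eta_0(x_t)+\int_0^t\Sigma_0(t,u)x_u\,\dd u .
\end{equation}
Put $\mu_0=\ip{x}{\nabla H_0}$ and $F=\nabla H_0-\mu_0x$. The derivatives of $H_0$ are bounded on the unit ball, and $\int_0^\infty|g|^2\le K$ by Lemma~\ref{lem:sos}. Since $\mu=sh+\mu_0$ and $2\gamma\ge sh_*$, Lemma~\ref{lem:marg} gives
\begin{equation}\label{eq:loj}
|g|\ge c\,s^{-3/4}(s\delta-\mu_0)_+^{5/4}.
\end{equation}

If $\delta\ge s^{-1/4}$, then $|g|\ge cs^{3/16}$ and $\dot\delta=-|g|^2+\ip Fg<0$. So this inequality holds only on an initial interval, on which $H_0\le Ks^{-3/16}$. Since $H=H_0+h_*-\delta$ increases, it follows that
\begin{equation}\label{eq:mono}
H_0(x_u)\le H_0(x_v)+o(1)\qquad\text{uniformly in }u\le v .
\end{equation}

Write $e=-E_T$, and set
\[
c_1=\tfrac12\min_{[0,\tau]}\dot e>0,\qquad K_1=1+\max_{\sigma\le\tau}\int_0^\sigma R_T(\sigma,\sigma')\,\dd\sigma' .
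\]
Let $t^\dagger$ be the minimum of $t_s$, $s^{8/5}$, the first time at which $\chi=K_1$, and the first time at which $|F|^2-\mu_0=c_1$. From now on all times are at most $t^\dagger$, and all estimates are uniform over such times.

Put $\ell=\log s$, and call two vectors \emph{near} if their distance is at most $\ell/\sqrt s$. For nonnegative vectors in the unit ball that are not near, $\ip xz^{k-2}$ is smaller than any power of $1/s$. Since $\chi\le K_1$, such pairs contribute negligibly to the integrals below. Define
\begin{equation}\label{eq:Am}
A_v=\int_0^v\Sigma_*(v,u)\,(x_v-x_u)^{\otimes2}\,\dd u,\qquad
m(v)=\mu(v)-\int_0^v\Sigma_*(v,u)\,\dd u=\mu_0+h-\tfrac12\tr A_v .
\end{equation}
From $h\le2$ we get $\int\Sigma_*\le Ks$, $\tr A_v\le K\ell^2$, and $-K\ell^2\le m\le K$.

Let $\mathcal N$ be a maximal $\varrho$-separated subset of the trajectory, where $\varrho=1/(\ell\sqrt s)$. The trajectory has length at most $Ks^{4/5}$, so $|\mathcal N|\le K\ell s^{1.3}$. Call a time $v$ \emph{crowded} if more than $s^{0.62}$ points of $\mathcal N$ lie within $2\ell/\sqrt s$ of $x_v$. Call $v$ \emph{good} if it is not crowded and $\delta_v\le s^{-0.64}$, and \emph{bad} otherwise.

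\begin{lemma}\label{lem:occ}
For all $t$ and all $z\ge0$ with $|z|\le1$,
\[
\ip{x_t}{\eta_*(z)}\le K\ell,\qquad R(t,\{\text{bad times}\})\le\ell^Ks^{-0.01}.
\]
\end{lemma}

\begin{proof}
\emph{A maximum principle.} Let $\mathcal L\psi=\dot\psi+\mu\psi-\int\Sigma\psi$. The function $\psi=\chi+C(\cdot,0)$ satisfies $\mathcal L\psi=1$, $\psi(0)=1$, and $\psi\le K$. At a running minimum, $\dot\psi\ge1-m\psi$, so also $\psi\ge c$. For a function $\phi$ of time, put $R\phi(t)=\int_0^tR(t,u)\phi(u)\dd u$, so that $\mathcal L(R\phi)=\phi$. At a first time with $R\phi=B\psi$, where $B>0$ and $\phi$ is continuous, we must therefore have $\phi\ge B$.

Apply this to $\phi(u)=s\ip{x_u}{z}^k$, for which $R\phi(t)=\ip{x_t}{\eta_*(z)}$. If $x_t$ is near $z$, then $R\phi(t)\le h(z)+\sqrt s\,|x_t-z|\le2+\ell$. Otherwise $\phi(t)\le1$. This proves the first bound.

\emph{Local occupation.} Suppose that $\{x_u:u\in J\}$ lies in a closed ball of radius $6\ell/\sqrt s$ and is covered by $M$ balls of radius $\varrho$. We claim that
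\begin{equation}\label{eq:sqrtM}
R(t,J)\le K\ell^{3/2}\sqrt M/s .
\end{equation}
By the maximum principle with $\phi=1_J$, we may assume that $x_t$ lies in the large ball. The vector $\xi=\int_JR(t,u)\eta_*(x_u)\dd u$ satisfies $0\le\xi\le x_t$ coordinatewise. Keeping only pairs in the same small ball and using Cauchy--Schwarz gives $|\xi|^2\ge cs\,R(t,J)^2/M$.

Let $n$ be the first index with $|(1-P_n)x_t|^2\le\ell^3/s$. Then $|(1-P_n)\xi|^2\le\ell^3/s$. For $u\in J$, the triangle inequality gives $|(1-P_{n-1})x_u|^2\ge\ell^3/(4s)$, so $|P_n\eta_*(x_u)|=\sqrt s\,|P_{n-1}x_u|^k$ is negligible. Thus $|\xi|^2\le2\ell^3/s$, which proves Eq.~\eqref{eq:sqrtM}.

\emph{Crowded times.} Choose a maximal family of crowded points at mutual distances greater than $4\ell/\sqrt s$. It has $n\le|\mathcal N|s^{-0.62}$ members. Assign each net point within $\varrho$ of a crowded point to one member within distance $5\ell/\sqrt s$. If the resulting groups have sizes $M_i$, then
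\[
\sum_i\sqrt{M_i}\le\sqrt{n|\mathcal N|}\le K\ell s^{0.99}.
\]
By Eq.~\eqref{eq:sqrtM}, the crowded times have weight at most $\ell^Ks^{-0.01}$.

\emph{Times with $\delta_v>s^{-0.64}$.} For $u\le v$, monotonicity of $H$ gives $\delta_u\ge\delta_v-K|x_u-x_v|$. By Eq.~\eqref{eq:loj}, $|g|\ge cs^{-0.3}$ on the arc of length $cs^{-0.64}$ preceding $x_v$. Unless it is cut short at time $0$, this arc dissipates energy at least $cs^{-0.94}$. The arcs of $\varrho$-separated points are disjoint, so these points are covered by $Ks^{0.94}$ balls of radius $\varrho$. Equation~\eqref{eq:sqrtM} with $M=1$ completes the proof.
\end{proof}

\textit{The bath temperature.---}

\begin{lemma}\label{lem:jump}
Uniformly over good times $v$, we have $\tr A_v\to2$, and hence $m(v)=1+\mu_0+o(1)$. Moreover, there is an orthogonal projection $\Pi_v$ with $\tr[(1-\Pi_v)A_v]\to0$ and the following property. Its range has an orthonormal basis of at most $\ell$ vectors $a[\eta_*(z)-\eta_*(z')]$, where $0<a\le\ell/\sqrt s$ and $z,z'$ are truncations of $x_v$ that are near $x_v$.
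\end{lemma}

\begin{proof}
Write $x=x_v$. We first prove the assertions for
\[
A^\circ=\sum_n\pi_nf_*''(q_n)\,(x-x^{(n)})^{\otimes2}.
\]
Put $a_n=s(1-q_n)$. On bounded ranges of $a$, we have $w(1-a/s)=se^{-a/2}(1+o(1))$, and the mesh of $(a_n)$ tends to zero by Lemma~\ref{lem:sos}. Equation~\eqref{eq:major} gives
\begin{equation}\label{eq:tail}
\sum_n\pi_nq_n^{3s/4}\le K/s,
\end{equation}
so large values of $a_n$ contribute an exponentially small tail. Hence
\[
\tr A^\circ\to\tfrac12\int_0^\infty ae^{-a/2}\dd a=2 .
\]

Fix $\beta>0$. Divide $[0,1/\beta]$ into intervals of length $\beta$, and group the depths $n+1$ according to the interval containing $a_n$. The part of $\eta_*(x)$ in one group has the form $\eta_*(z)-\eta_*(z')$ and squared norm at least $c(\beta)s$. Let $\Pi$ project onto the span of these mutually orthogonal vectors.

For $a_n\le1/\beta$, Lemma~\ref{lem:sos} gives $x-x^{(n)}=(1-P_n)x^\circ+o(s^{-1/2})$. Within a group, $W$ varies by a factor $1+O(\beta)$, and the part of $x^\circ$ has squared norm $O(\beta/s)$. Thus $x-x^{(n)}$ is within $K\sqrt{\beta/s}$ of the range of $\Pi$, and $\tr[(1-\Pi)A^\circ]\le K\beta+o(1)$. We define $\Pi_v$ by letting $\beta\to0$ sufficiently slowly.

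Next we compare $A_v$ with $A^\circ$. Write $y^\perp=y-\ip xyx$. Up to $o(1)$ in trace norm, these operators equal
\[
\tilde A=sk\int_0^vR(v,u)C(v,u)^{k-2}(x_u^\perp)^{\otimes2}\dd u,\qquad
\tilde A^\circ=sk\sum_n\pi_nq_n^{k-2}(x^{(n)\perp})^{\otimes2}.
\]
Let $Z$ be a symmetric two-tensor with Hilbert--Schmidt norm one and $Zx=0$. Put $\xi=D^2\eta_*(x)[Z]$. Differentiating Eq.~\eqref{eq:kernel} gives
\[
\ip{x-x^\circ}{\xi}=(k-1)\ip{\tilde A-\tilde A^\circ}{Z}.
\]
With $Z_n=P_nZP_n$, it also gives
\[
|P_{n+1}\xi|^2=2f_*^{(3)}(q_n)|Z_n|^2+4f_*^{(4)}(q_n)|Z_nx^{(n)}|^2+f_*^{(5)}(q_n)\ip{x^{(n)}}{Z_nx^{(n)}}^2\le Ks^3q_n^{3s/4}.
\]
The last step uses $|Z_nx^{(n)}|^2\le1-q_n$ and $|\ip{x^{(n)}}{Z_nx^{(n)}}|\le1-q_n$, which follow from $Zx=0$. By Eq.~\eqref{eq:tail}, $|W^{-1/2}\xi|\le Ks$. Lemma~\ref{lem:sos} therefore yields
\[
\|\tilde A-\tilde A^\circ\|_{\rm HS}\le K\sqrt{\delta_v}.
\]

Let $V$ be spanned by $x$, the range of $\Pi_v$, and the net points within $2\ell/\sqrt s$ of $x$. Since $v$ is good, $\dim V\le2s^{0.62}$, and
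\[
\tr[(1-P_V)A_v]\le Ks\varrho^2+o(1)\to0,\qquad
\|P_V(A_v-A^\circ)P_V\|_1\le K\sqrt{\delta_v\dim V}+o(1)\to0 .
\]
These two estimates transfer both assertions from $A^\circ$ to $A_v$.
\end{proof}

We set $\Pi_v=0$ for bad $v$. Lemma~\ref{lem:occ} and Eq.~\eqref{eq:H0} show that
\begin{equation}\label{eq:fresh}
|\Pi_vx_u|=o(1),\qquad|\Pi_v\nabla H_0(x_v)|=o(1)\qquad\text{for all }u,v .
\end{equation}

\textit{A random change of time.---}
Let $U_r$ be the Markov process that starts at $t$, moves to the left at unit speed, and jumps from $v$ to $u<v$ at rate $\Sigma_*(v,u)\dd u$. It is stopped at the time $\zeta\le t$ at which it reaches $0$. Its generator is $-G$, where
\[
G\phi(v)=\dot\phi(v)+\int_0^v\Sigma_*(v,u)[\phi(v)-\phi(u)]\,\dd u .
\]
The gradient flow equation reads $Gx=\eta_*(x)+\nabla H_0(x)-mx$. Dynkin's formula therefore gives, for $r\le r'\le\zeta$,
\begin{equation}\label{eq:dynkin}
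x_{U_r}=x_{U_{r'}}+\int_r^{r'}(\nabla H_0-mx)(U_a)\,\dd a+b_{r,r'},\qquad
b_{r,r'}=\int_r^{r'}\eta_*(x_{U_a})\,\dd a-(M_{r'}-M_r).
\end{equation}
Here $M$ is a martingale with covariance rate $A_{U_r}$.

Read the path forward by setting $y_\sigma=x_{U_{\zeta-\sigma}}$, so that $y_0=o$ and $y_\zeta=x_t$. Let $\mathcal C(\sigma,\sigma')=\ip{y_\sigma}{y_{\sigma'}}$. Let $\mathcal R$ solve the response equation with mixture $f_0$, correlation $\mathcal C$, and multiplier $m(U_{\zeta-\sigma})$. Then, exactly,
\begin{equation}\label{eq:FK}
\int_0^t\phi(u)R(t,u)\,\dd u=\mathbb E\int_0^\zeta\phi(U_{\zeta-\sigma})\,\mathcal R(\zeta,\sigma)\,\dd\sigma .
\end{equation}
Indeed, let $R_*$ be the occupation kernel of $U$. Dynkin's formula gives
\[
R=R_*+R_*\big(f_0''(C)R-m\big)R .
\]
The right side of Eq.~\eqref{eq:FK} defines a kernel that solves the same equation, by the Markov property, because $\mathcal R(\sigma,\sigma')$ depends only on the path between $\sigma'$ and $\sigma$. Since $R_*(t,\dd u)\le\dd u$, Gronwall's inequality identifies the two kernels.

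The bounds \eqref{eq:NC} apply to $\mathcal R$ and give $\mathcal R(\zeta,\zeta-r)\ge e^{-Kr}$. For fixed $L$, the occupation measure of $U$ up to time $L$ is thus at most $e^{KL}R(t,\cdot)$. By Lemma~\ref{lem:occ}, bad times contribute $o(1)$ in expectation to the integral of any function bounded by a power of $\ell$.

\begin{lemma}\label{lem:lang}
Suppose $s\to\infty$, $t\le t^\dagger$, and $H_0(x_t)\to e(\tau')$ with $\tau'\in[0,\tau]$. Then Eq.~\eqref{eq:bath} holds with $(t,\tau')$ in place of $(t_s,\tau)$. In addition, at time $t$,
\[
\mu_0\to\mu_T(\tau')-1,\qquad |F|^2-\mu_0\to\dot e(\tau').
\]
\end{lemma}

\begin{proof}
Errors along the random path are understood in probability.

\emph{Step 1: the energy is a clock.} Taylor's formula gives
\[
GH_0=\ip{\nabla H_0}{Gx}-\tfrac12\tr(A_v\nabla^2H_0)+o(1).
\]
For a unit vector $\xi$ in the range of $\Pi_v$, Eqs.~\eqref{eq:rep} and \eqref{eq:fresh} give
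\[
\nabla^2H_0[\xi,\xi]=\int_0^vR(v,u)f_0'''(C(v,u))\ip{x_u}{\xi}^2\dd u=o(1).
\]
Also $\ip{\nabla H_0}{\eta_*(x)}\ge0$ by positivity. At good times, Lemma~\ref{lem:jump} therefore yields
\[
GH_0\ge|F|^2-\mu_0-o(1)\ge c_1-o(1).
\]
At bad times $GH_0\ge-K\ell^2$. The martingale part of $H_0(x_{U_r})$ has variance rate $\ip{\nabla H_0}{A_v\nabla H_0}+o(1)$, which is $o(1)$ at good times and $O(\ell^2)$ always. Doob's inequality gives, uniformly in $r\le r'\le\min(L,\zeta)$,
\begin{equation}\label{eq:clock}
H_0(x_{U_r})-H_0(x_{U_{r'}})\ge c_1(r'-r)-o(1).
\end{equation}
With $L=1+e(\tau)/c_1$, it follows that $\mathbb P(\zeta>L)\to0$, uniformly in the starting time.

\emph{Step 2: the noise is orthogonal to the past.} Let $M^\Pi$ be obtained from $M$ by applying $\Pi_v$ to every jump from $v$ and to its compensator. Lemma~\ref{lem:jump} implies
\[
\mathbb E\sup_{r\le L}|M_r-M_r^\Pi|^2\to0 .
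\]
Let $Q$ project onto the orthogonal complement of $[\mathcal K^{\otimes k}]$. Then $Qb_{r,r'}=o(1)$ uniformly. We claim that for fixed $r<r'$, on the event $r'\le\zeta$,
\begin{equation}\label{eq:orth}
\ip{b_{r,r'}}{x_{U_{r'}}}=o(1).
\end{equation}

Fix a small $\beta>0$. Suppose that $a\le r'-\beta$, that $z$ is near $x_{U_a}$, and that $u\le U_{r'}$. Equations~\eqref{eq:mono} and \eqref{eq:clock} give $H_0(z)-H_0(x_u)\ge c_1\beta-o(1)$, and hence $|z-x_u|\ge c\beta$. By Eq.~\eqref{eq:rep},
\[
\ip{\eta_*(z)}{x_{U_{r'}}}\le Kse^{-c\beta^2s}.
\]
After $M$ is replaced by $M^\Pi$, the vector $b_{r,r'-\beta}$ is a linear combination of such $\eta_*(z)$. Its coefficients have polynomially bounded total variation in expectation. Its contribution to Eq.~\eqref{eq:orth} therefore vanishes.

On the remaining interval of length $\beta$, the martingale has variance at most $2\beta+o(1)$. The Markov property and the bound on the occupation measure give
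\[
\mathbb E\Big|\int_{r'-\beta}^{r'}1_{\{a<\zeta\}}\eta_*(x_{U_a})\,\dd a\Big|^2\le2\beta e^{K\beta}\sup_vh(x_v)\le K\beta .
\]
Letting $\beta\to0$ proves Eq.~\eqref{eq:orth}.

\emph{Step 3: the limiting equations.} By Lemma~\ref{lem:jump}, $\int_0^\zeta|m-1-\mu_0|=o(1)$ along the path. In particular, $\mathcal R$ is bounded with probability tending to one. Put
\[
z_\sigma=\mathcal R(\sigma,0)\,o+\int_0^\sigma\mathcal R(\sigma,\sigma')\,\eta_0(y_{\sigma'})\,\dd\sigma' .
\]
Apply $Q$ to Eq.~\eqref{eq:dynkin}. Since $D\eta_0(y)^*y=D\eta_0(y)^*Qy$, the computation in Lemma~\ref{lem:rep} shows that $Qy-z$ solves a linear Volterra equation with source $o(1)$. Hence $Qy_\sigma=z_\sigma+o(1)$ uniformly. Consequently,
\begin{equation}\label{eq:grad}
\begin{split}
\nabla H_0(y_\sigma)&=\eta_0(y_\sigma)+\int_0^\sigma f_0''(\mathcal C(\sigma,a))\mathcal R(\sigma,a)\,y_a\,\dd a+o(1),\\
\ip{\eta_0(y_\sigma)}{y_{\sigma'}}&=\int_0^{\sigma'}f_0'(\mathcal C(\sigma,a))\mathcal R(\sigma',a)\,\dd a+o(1).
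\end{split}
\end{equation}

Now take the scalar product of Eq.~\eqref{eq:dynkin} with $y_{\sigma'}=x_{U_{r'}}$. We find that $(\mathcal C,\mathcal R)$ satisfies the integrated form of Eqs.~\eqref{eq:CK} for $f_0$ at temperature one. The errors are uniformly $o(1)$, except for the term $\mathcal E(\sigma,\sigma')$ given by the left side of Eq.~\eqref{eq:orth}. This term is bounded by Eq.~\eqref{eq:dynkin}. It therefore tends to zero in $L^1(\dd\sigma\,\dd\sigma')$, and also in $L^1(\dd\sigma')$ at $\sigma=\zeta$.

Let $\Delta(\sigma)=\int_0^\sigma|\mathcal C-C_T|(\sigma,\sigma')\dd\sigma'$. Subtracting the response equations bounds $|\mathcal R-R_T|$ up to time $\sigma$ by $K\int_0^\sigma\Delta+o(1)$. Subtracting the correlation equations and integrating over $\sigma'$ then gives
\[
\Delta(\sigma)\le K\int_0^\sigma\Delta+\int_0^\sigma|\mathcal E(\sigma,\sigma')|\,\dd\sigma'+o(1).
\]
By Gronwall's inequality, $\int_0^\zeta\Delta$, $\Delta(\zeta)$, and $\sup|\mathcal R-R_T|$ all tend to zero.

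\emph{Step 4: conclusion.} By Eq.~\eqref{eq:grad}, $H_0(y_\sigma)-e(\sigma)$ tends to zero in $L^1$ and at $\sigma=\zeta$. Equation~\eqref{eq:clock} shows that $e$ increases strictly up to any limiting value of $\zeta$. Since $e(\zeta)\to e(\tau')$, this forces $\zeta\to\tau'$.

Equation~\eqref{eq:grad} expresses $\mu_0$ and $|\nabla H_0|^2$ at $x_t$ through $\mathcal C$ and $\mathcal R$, so both converge to the corresponding expressions in $C_T$ and $R_T$. In terms of these expressions, differentiating $e=\int f_0'(C_T)R_T$ with Eqs.~\eqref{eq:CK} gives $\dot e=|\nabla H_0|^2-(1+\mu_0)\mu_0$. This proves the two stated limits.

It remains to take expectations in Eq.~\eqref{eq:FK}. We have $\mathcal R\le\exp(K\zeta+\int_0^\zeta m_-)$, and $m_-$ vanishes at good times for large $s$. The Markov property gives $\mathbb P(\zeta>nL)\le o(1)^n$, and hence $\mathbb E\int_0^\zeta m_-\to0$, uniformly in the starting time. Iterating the Markov property bounds the $n$th moment of $\int_0^\zeta m_-$ by $n!\,o(1)^n$. Thus every fixed exponential moment of $\zeta+\int_0^\zeta m_-$ stays bounded. The integrand in Eq.~\eqref{eq:FK} is uniformly integrable, and Eq.~\eqref{eq:bath} follows.
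\end{proof}

\textit{Proof of Theorem~\ref{th:bath}.---}
Apply Lemma~\ref{lem:lang} along subsequences at $t=t^\dagger$. It gives $\chi\le K_1-1+o(1)$ and $|F|^2-\mu_0\ge2c_1-o(1)$. Hence $t^\dagger=\min(t_s,s^{8/5})$ for large $s$. If $t_s\le s^{8/5}$, the lemma proves Eq.~\eqref{eq:bath}. Also $\delta_{t_s}\le s^{-1/4}$, because $H_0(x_{t_s})=e(\tau)>0$. Thus $E(t_s)\to-e(\tau)-2$, which proves (a).

For (b), let $\tau<\tau_{1/2}$. Lemma~\ref{lem:lang} gives a constant $c_2>0$ such that $|F|^2-2\mu_0\ge c_2$ throughout $[0,t^\dagger]$ for large $s$. We claim that, on this interval,
\begin{equation}\label{eq:nopin}
|g|\le s^{-3/4}\quad\Longrightarrow\quad s\delta\ge\tfrac12|F|^2-o(1).
\end{equation}
Together with Eq.~\eqref{eq:loj}, this gives $|g|\ge cs^{-3/4}$ on $[0,t^\dagger]$. Since $\int|g|^2\le K$, we obtain $t^\dagger\le Ks^{3/2}$. Hence $t_s=t^\dagger$, and (b) follows from (a) and the monotonicity of $E$.

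To prove Eq.~\eqref{eq:nopin}, write $x=x_t$. Let $P$ project onto $x^\perp$, and put $S=PD\eta_*(x)P/\sqrt{sk}$. For every $u\le t$, Eqs.~\eqref{eq:kernel} and \eqref{eq:rep} and Lemma~\ref{lem:occ} give
\[
\frac{|PD\eta_*(x)^*x_u|}{\sqrt{sk}}
\le\sqrt{sk}\int_0^uR(u,a)\,C(t,a)^{k-1}|Px_a|\,\dd a
\le\frac{K\ell}{\sqrt s}\ip{x_u}{\eta_*(x)}+o(1)=o(1).
\]
The map $D\eta_*(x)/\sqrt{sk}$ is an isometry on $x^\perp$. The case $u=t$ therefore shows that $S^*S=P+o(1)$ in operator norm. With Eq.~\eqref{eq:H0}, the same estimate shows that $S^*F=o(1)$. For fixed $n$, the vectors $F,SF,\dots,S^nF$ are thus orthogonal with norm $|F|$, up to $o(1)$. Put
\[
v=-\frac1s\sum_{j=0}^n\Big(1-\frac jn\Big)S^jF,\qquad v\perp x,\qquad|v|=O(1/s).
\]

For $C\ge0$ and real $a$, convexity gives $(C+a)^k\ge C^k+kC^{k-1}a-|a|^k$. By Eq.~\eqref{eq:rep} and $R\ge0$,
\[
\ip{x}{\eta_*(x+v)}\ge h(x)+\ip{x}{D\eta_*(x)v}-o(1/s).
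\]
Furthermore,
\[
|\eta_*(x+v)-\eta_*(x)-D\eta_*(x)v|^2=s\big[(1+|v|^2)^k-1-k|v|^2\big]=O(1/s).
\]
Adding the term $\ip{v}{\eta_*(x+v)}$, we obtain
\[
h(x+v)\ge h(x)+\ip{\nabla h}{v}+s\ip{v}{Sv}-o(1/s).
\]
On the other hand, Lemma~\ref{lem:sos} gives $h(x+v)\le h_*+s|v|^2+o(1/s)$. Since $P\nabla h=g-F=-F+o(1)$, these two bounds yield
\[
s\delta\ge-s\ip Fv+s^2\ip{v}{Sv}-s^2|v|^2-o(1)=\Big(\frac12-\frac1{2n}\Big)|F|^2-o(1).
\]
Letting $n\to\infty$ after $s\to\infty$ proves Eq.~\eqref{eq:nopin}. \qed

\begin{thebibliography}{99}
\bibitem{CK} L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. \textbf{71}, 173 (1993); J. Phys. A \textbf{27}, 5749 (1994).
\bibitem{CKP} L. F. Cugliandolo, J. Kurchan, and L. Peliti, Phys. Rev. E \textbf{55}, 3898 (1997).
\bibitem{LCLR} J. Lang, V. Citro, L. Leuzzi, and F. Ricci-Tersenghi, \textit{Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses}, arXiv:2608.20623.
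\bibitem{LSD} J. Lang, S. Sachdev, and S. Diehl, \textit{Numerical renormalization of glassy dynamics}, arXiv:2504.06849.
\bibitem{FFR} G. Folena, S. Franz, and F. Ricci-Tersenghi, Phys. Rev. X \textbf{10}, 031045 (2020).
\bibitem{FZ} G. Folena and F. Zamponi, SciPost Phys. \textbf{15}, 109 (2023).
\bibitem{BGJ} G. Ben Arous, R. Gheissari, and A. Jagannath, Commun. Math. Phys. \textbf{373}, 1011 (2020).
\bibitem{Sellke} M. Sellke, \textit{The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses}, arXiv:2305.07956.
\bibitem{HSwells} B. Huang and M. Sellke, \textit{Strong low degree hardness for stable local optima in spin glasses}, arXiv:2501.06427.
\bibitem{Subag} E. Subag, Commun. Pure Appl. Math. \textbf{74}, 1021 (2021).
\bibitem{AMS} A. El Alaoui, A. Montanari, and M. Sellke, Ann. Probab. \textbf{49}, 2922 (2021).
\bibitem{HS} B. Huang and M. Sellke, Commun. Pure Appl. Math. \textbf{78}, 60 (2025).
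\bibitem{CHS} A. Crisanti, H. Horner, and H.-J. Sommers, Z. Phys. B \textbf{92}, 257 (1993).
\bibitem{BDG} G. Ben Arous, A. Dembo, and A. Guionnet, Probab. Theory Relat. Fields \textbf{136}, 619 (2006).
\bibitem{DGM} A. Dembo, A. Guionnet, and C. Mazza, J. Stat. Phys. \textbf{128}, 847 (2007).
\bibitem{Horner} H. Horner, Z. Phys. B \textbf{100}, 243 (1996).
\bibitem{JP} C. Jones and L. Pesenti, \textit{Fourier analysis of iterative algorithms}, arXiv:2404.07881.
\bibitem{GM} A. Guionnet and C. Mazza, Probab. Theory Relat. Fields \textbf{131}, 493 (2005).
\end{thebibliography}

\end{document}
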